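\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zB}{z_{\mathrm{B}}}
\newcommand{\zSI}{z_{\mathrm{SI}}}
\newcommand{\zLSI}{z_{\mathrm{LSI}}}
\newcommand{\zH}{z_{\mathrm{H}}}

\title{The integrality gap of competitive facility location problems\\ with gravity utilities and limited choice rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

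\begin{document}
\maketitle

\begin{abstract}
Chen, Zhang, Wang, Gelareh, and Dai solve large competitive facility location problems with limited choice rule by means of lifted submodular inequalities, and attribute their success to a tight linear programming (LP) relaxation. We ask whether this relaxation has a worst-case guarantee. The objective is revenue minus cost, and for arbitrary utilities the integrality gap is unbounded. We show that gravity utilities, which decay like the $\beta$-th power of the distance, make it bounded in every metric space. Let $1\le\beta\le2$, and let $\theta\in(0,1)$ solve $(1-\theta)e^{\theta}=1-3^{-\beta}$. If each customer considers one open facility, the integrality gap is exactly $1/\theta$, about $2.438$ for the inverse-square law. Moreover, $\theta$ is the approximation threshold for the net profit: a new rounding procedure achieves $\theta-\varepsilon$, and achieving $\theta+\varepsilon$ is NP-hard. If customers consider up to $\gamma\ge2$ facilities, the gap lies between $\gamma$ and $\gamma/\theta$. Lifting is essential here, since without it the gap is linear in the number of facilities.
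\end{abstract}

\section{Introduction}

A company that enters a market has to weigh the demand that new facilities would win against the cost of opening them. Under the \emph{limited choice rule} of \citet{Lin2021}, customer $i\in[m]$ keeps the $\gamma_i$ open facilities of largest utility $u_{ij}$. Its buying power $b_i\ge0$ is then shared, in proportion to utility, between these facilities and an outside option of utility $u_{i0}>0$. If $\CS\subseteq[n]$ is open, the company's share is
\[
\Phi_i(\CS)=\max\left\{\frac{\sum_{j\in\CT}u_{ij}}{\sum_{j\in\CT}u_{ij}+u_{i0}}:\CT\subseteq\CS,\ |\CT|\le\gamma_i\right\}.
\]
Given fixed costs $f_j\ge0$, the \emph{competitive facility location problem with limited choice rule} is
\begin{equation}\label{prob}\tag{CFLPLCR}
z^*=\max_{\CS\subseteq[n]}\Pi(\CS),\qquad \Pi(\CS)=\sum_{i\in[m]}b_i\Phi_i(\CS)-\sum_{j\in\CS}f_j .
\end{equation}
We write $\gamma=\max_i\gamma_i$. The case $\gamma=1$ is the \emph{partially binary rule}.

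\citet{Chen2024} compared three formulations of \eqref{prob}, built on Benders cuts, submodular inequalities, and lifted submodular inequalities. In their experiments the LP bound improves in this order, and it is best when $\gamma=1$. In this paper, we ask how large the ratio between each of these bounds and $z^*$ can be.

One might expect no finite answer. The net profit can be an arbitrarily small part of the revenue, so a rounding that loses any fixed fraction of the revenue may lose all of the profit. However, the instances of \citet{Lin2021} and \citet{Chen2024} follow the gravity model of \citet{Huff1964}. We speak of a \emph{gravity instance with exponent $\beta$} if the customers and facilities are distinct points of a metric space with distance $d$, and
\[
u_{ij}=\bigl(a_j/d(i,j)\bigr)^{\beta}\quad\text{for some } a_1,\dots,a_n>0 .
\]
Thus $a_j^\beta$ is the attractiveness of facility $j$. The test instances just mentioned have $\beta=2$ and $a_j=1$. We place no further restriction on the metric or on $a_j$, $b_i$, $f_j$, and $u_{i0}$.

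\subsection{Literature review}

Submodular inequalities are due to \citet{Nemhauser1981}, and \citet{Ljubic2018} applied them to competitive location. \citet{Ahmed2011} and \citet{Shi2022} lifted them for a concave function of a linear form. \citet{Chen2024} did so for the limited choice rule, and described the single-customer convex hull for $\gamma=1$. These works establish validity, dominance, and facet properties, and they assess the resulting bounds by experiment. \citet{He2026} likewise report nearly zero gaps for a distance-decay model with a cardinality constraint.

For $\gamma=1$, \eqref{prob} is a case of uncapacitated facility location in maximization form. The guarantees of \citet{Cornuejols1977} and \citet{Ageev1999} for that problem refer to an objective shifted by a lower bound. The net profit itself is as hard to approximate as the stable set problem, and \citet{Feige2013} give guarantees that depend on the cost-to-revenue ratio. For submodular revenue, \citet{Sviridenko2017} and \citet{Harshaw2019} obtain essentially $1-1/e$ times the revenue of an optimal solution minus its cost. None of these gives a constant fraction of $z^*$ when margins are thin, and we know of no earlier constant-factor guarantee for gravity instances.

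The closest results in spirit concern metric facility location in minimization form. There, \citet{Guha1999} proved a lower bound of about $1.463$. This was recently matched by roundings that preserve the opening probabilities; see \citet{Hajiaghayi2026}, who build on the iterative rounding of \citet{Byrka2026} and on an analysis due to OpenAI. Their guarantees bound a customer's expected distance by a multiple of its fractional distance. We need a different kind of guarantee, in which no customer loses any expected revenue.

Several ideas below are borrowed. Our lower bounds for $\gamma=1$ adapt the construction of \citet{Guha1999}. Opening a facility with a probability that grows with its distance from the open ones goes back to \citet{Meyerson2001} and \citet{Arthur2007}. Calibrating probabilities by simulation is a standard device; see, e.g., \citet{Adamczyk2015}.

\subsection{Contributions}

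Unless stated otherwise, $1\le\beta\le2$, and $\theta\in(0,1)$ is the unique solution of
\begin{equation}\label{theta}
(1-\theta)e^{\theta}=1-3^{-\beta}.
\end{equation}
For $\beta=2$ we have $\theta\approx0.4102$ and $1/\theta\approx2.438$. For $\beta=1$ we have $\theta\approx0.6530$ and $1/\theta\approx1.531$. Our results for gravity instances are as follows.
\begin{itemize}
\item We settle the partially binary rule. The compact formulation of \citet{Chen2024} has integrality gap exactly $1/\theta$. A randomized polynomial-time algorithm earns a fraction $\theta-\varepsilon$ of the optimal net profit, and a fraction $\theta+\varepsilon$ is NP-hard to achieve (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item For every $\gamma$, the gap of the lifted formulation is at most $\gamma/\theta$, and the algorithm earns a fraction $\theta/\gamma-\varepsilon$. No family of single-customer inequalities has gap below $\gamma$ (Proposition \ref{prop:hull}).
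\item Without lifting, the gap lies between $n/2$ and $n$ whenever $n>\gamma\ge2$. With Benders cuts it is infinite (Section \ref{sect:weak}). So the ranking observed in the experiments also holds in the worst case.
\end{itemize}
The main tool is a one-pass rounding procedure that opens each facility at a rate proportional to $D^\lambda$. Here $D$ is the distance to the facilities opened so far, and $\lambda\approx2.261$ when $\beta=2$.

\subsection{Organization and Notations}

Section \ref{sect:prob} defines the relaxations. Section \ref{sect:lift} shows that the lifted inequalities imply a simple assignment bound, and Section \ref{sect:round} rounds against that bound. Section \ref{sect:lower} contains the matching lower bounds, and Section \ref{sect:concl} concludes.

For a vector $u$ we write $u(\CS)=\sum_{j\in\CS}u_j$. We let $(t)^+=\max\{t,0\}$, omit braces around singletons in unions and differences, and take a maximum over the empty set to be $0$. We put $c_{ij}=\Phi_i(\{j\})$ and, for $x\in\R^n_+$ and $t\ge0$,
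\[
\psi_i(x,t)=\max\Bigl\{\sum_{j\in[n]}c_{ij}v_j:\ 0\le v\le x,\ \sum_{j\in[n]}v_j\le t\Bigr\}.
\]
When only one customer is under discussion we drop the index $i$, also from $\gamma_i$.

\section{Problem formulation}\label{sect:prob}

\subsection{Four relaxations}

Each relaxation maximizes $\sum_ib_iw_i-\sum_jf_jx_j$ over $w\in\R^m$ and $x\in[0,1]^n$, subject to inequalities valid for the sets
\[
\X_i=\bigl\{(w_i,x)\in\R\times\{0,1\}^n:w_i\le\Phi_i(\{j:x_j=1\})\bigr\}.
\]
Fix a customer, and let $g(t)=t/(t+u_0)$ and $\rho_j(\CS)=\Phi(\CS\cup j)-\Phi(\CS)$.

The \emph{Benders relaxation}, of value $\zB$, imposes $w\le\max\{g(u^\top v):0\le v\le x,\ \sum_jv_j\le\gamma\}$. This implies all the cuts of \citet{Lin2021}.

The function $\Phi$ is submodular \citep[Theorem 3.2]{Chen2024}. The \emph{submodular relaxation}, of value $\zSI$, imposes for all $\CS\subseteq[n]$
\begin{align}
w&\le\Phi(\CS)+\sum_{j\notin\CS}\rho_j(\CS)x_j-\sum_{j\in\CS}\rho_j([n]\setminus j)(1-x_j),\label{si1}\\
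w&\le\Phi(\CS)+\sum_{j\notin\CS}c_jx_j-\sum_{j\in\CS}\rho_j(\CS\setminus j)(1-x_j).\label{si2}
\end{align}

The \emph{lifted relaxation} of \citet{Chen2024}, of value $\zLSI$, strengthens both families by sequential lifting. We use only two facts about it. First, it contains the inequality $w\le c^\top x$. Second, for each $\CS$ it contains a valid inequality
\begin{equation}\label{lsi}
w\le\Phi(\CS)+\sum_{j\notin\CS}\zeta_jx_j-\sum_{j\in\CS}\rho_j(\CS\setminus j)(1-x_j),
\end{equation}
in which the $\zeta_j$ are chosen one after another, each as small as possible. Consequently, for every $j\notin\CS$, inequality \eqref{lsi} is tight at some set containing $j$. Also $\zeta_j\ge0$, by validity at $\CS\cup j$. The lifting order will not matter.

The \emph{hull relaxation}, of value $\zH$, imposes $(w_i,x)\in\conv(\X_i)$ for all $i$.

We have $z^*\le\zH\le\zLSI\le\zSI$. For $\gamma=1$, the last three values equal the LP bound of the compact formulation of \citet[Theorem 3.8]{Chen2024}. The \emph{integrality gap} of a relaxation on a class of instances is the supremum of its value divided by $z^*$, over the instances with $z^*>0$.

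\subsection{Weakness of the relaxations without gravity or without lifting}\label{sect:weak}

A standard reduction shows that some assumption on the utilities is needed.

\begin{example}
Take a graph without isolated vertices, with its vertices as facilities and its edges as customers. Let $u_{ij}=1$ if $j$ is an end of $i$, and $u_{ij}=0$ otherwise. Let $u_{i0}=\gamma_i=1$, $b_i=2$, and $f_j=\deg(j)-1$. Then $\Pi(\CS)$ is $|\CS|$ minus the number of edges inside $\CS$, so $z^*$ is the stability number. The point with all $x_j=1/2$ gives $\zH\ge n/2$, even for the complete graph.
\end{example}

Gravity utilities alone do not suffice either. Note that any single-customer instance with positive utilities is a gravity instance.

\begin{example}
Let $m=n=1$, $b=u_0=u_1=1$, and $f_1=1/2-\eta$ with $0<\eta<1/2$. Then $z^*=\eta$, while $(w,x)=(1/3,1/2)$ gives $\zB\ge1/12$. Hence the Benders relaxation has infinite gap.
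\end{example}

\begin{proposition}\label{prop:si}
Let $n>\gamma\ge2$. On gravity instances with $n$ facilities, the gap of the submodular relaxation lies between $n/2$ and $n$. The lower bound holds with a single customer.
\end{proposition}

\noindent The proof is given in Appendix \ref{app:si}.

\section{Strength of the lifted relaxation}\label{sect:lift}

In this section we fix a customer and number the facilities so that $u_1\ge\dots\ge u_n$. No metric is involved.

\begin{theorem}\label{thm:lift}
Every point of the lifted relaxation satisfies $w\le\psi(x,\gamma)$.
\end{theorem}

The proof uses \eqref{lsi} only for sets of the form $\CS=\{p,\dots,n\}$ with $1\le p\le n-\gamma$. Fix such a $p$, and let $\ell=p+\gamma$, $\CK=\{p,\dots,\ell-1\}$, and $U=u(\CK)$. Then \eqref{lsi} reads $w\le\alpha_0+\sum_{j\in[n]}\alpha_jx_j$, where
\[
\alpha_0=g(U)-\alpha(\CK),\qquad
\alpha_j=\begin{cases}\zeta_j&\text{if }j<p,\\ g(U)-g(U-u_j+u_\ell)&\text{if }j\in\CK,\\ 0&\text{if }j\ge\ell.\end{cases}
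\]
We can bound the lifting coefficients without computing them.

\begin{lemma}\label{lem:sigma}
Let $\sigma_j=c_j-\alpha_j$. Then $\sigma_j\le\sigma_p$ for $j\in\CK$, and $\sigma_j\ge\sigma_p$ for $j<p$.
\end{lemma}

\begin{proof}
For $k\in\CK$ we have
\begin{equation}\label{diff}
\alpha_p-\alpha_k=g(U-u_k+u_\ell)-g(U-u_p+u_\ell).
\end{equation}
If $k\ne p$, then $U-u_p+u_\ell\ge u_k$. By concavity of $g$, the right-hand side is then at most $g(u_p)-g(u_k)$. This proves the first statement.

For the second statement, we first show that
\begin{equation}\label{copy}
g(u(\CT)+u_p)-\alpha(\CT)\le\alpha_0+\alpha_p\quad\text{for all }\CT\subseteq[n]\text{ with }|\CT|\le\gamma-1,
\end{equation}
including the sets that contain $p$. Among the maximizers of the left-hand side, choose $\CT$ with $|\CT\cap\CK|$ largest, and pick $k\in\CK\setminus\CT$. We claim that
\begin{equation}\label{large}
u(\CT)+u_p\ge U-u_k+u_\ell .
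\end{equation}
If $|\CT|=\gamma-1$ and $\CT\subseteq[\ell-1]$, then $u(\CT)\ge u(\CK\setminus p)$ and \eqref{large} holds. Otherwise we can add $k$ to $\CT$ within the size limit, deleting an index $j\ge\ell$ if necessary. This raises $u(\CT)$ by at least $u_k-u_\ell$ and raises $\alpha(\CT)$ by $\alpha_k$. If \eqref{large} failed, then by concavity $g(u(\CT)+u_p)$ would rise by at least $\alpha_k$, contrary to the choice of $\CT$.

Now \eqref{diff}, \eqref{large}, and concavity give $g(u(\CT)+u_p)-g(u(\CT)+u_k)\le\alpha_p-\alpha_k$. Validity at $\CT\cup k$ gives $g(u(\CT)+u_k)\le\alpha_0+\alpha(\CT)+\alpha_k$. Adding the two yields \eqref{copy}.

Let $j<p$. We must show that $\alpha_j\le\alpha_p+c_j-c_p$, and may assume $\alpha_j>0$. Take a tight set containing $j$, and keep only its $\gamma$ best elements (all of them, if it has fewer). This leaves $\Phi$ unchanged, so by validity the discarded elements have coefficient zero. Hence there is a tight set $\CT\cup j$ with $j\notin\CT$ and $|\CT|\le\gamma-1$. By concavity and \eqref{copy},
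\[
\alpha_0+\alpha_j=g(u(\CT)+u_j)-\alpha(\CT)\le g(u(\CT)+u_p)-\alpha(\CT)+c_j-c_p\le\alpha_0+\alpha_p+c_j-c_p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lift}]
If $\sum_jx_j\le\gamma$, the statement is $w\le c^\top x$. Otherwise let $\ell$ be the least index with $x_1+\dots+x_\ell>\gamma$, and let $t=\gamma-\sum_{j<\ell}x_j$. Then $\ell>\gamma$, $0\le t<1$, and $\psi(x,\gamma)=\sum_{j<\ell}c_jx_j+tc_\ell$.

Take $p=\ell-\gamma$. By subadditivity of $g$,
\[
\sigma(\CK)\ge g(U)-\alpha(\CK)=\alpha_0,\qquad
\sigma(\CK\setminus p)+c_\ell\ge g(U-u_p+u_\ell)-\alpha(\CK\setminus p)=\alpha_0 .
\]
Using Lemma \ref{lem:sigma} and $0\le x_j\le1$, we obtain
\[
\sum_{j<\ell}\sigma_jx_j\ge(\gamma-t)\sigma_p+\sum_{j\in\CK}(\sigma_j-\sigma_p)=(1-t)\sigma(\CK)+t\,\sigma(\CK\setminus p)\ge\alpha_0-tc_\ell .
\]
Therefore $w\le\alpha_0+\sum_{j<\ell}(c_j-\sigma_j)x_j\le\psi(x,\gamma)$.
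\end{proof}

\section{A rounding procedure for gravity instances}\label{sect:round}

We scale the LP solution by $\theta/\gamma$ and then round it without further loss. Revenue and cost thus shrink by the same factor, and so does their difference.

\subsection{The procedure}

Number the facilities so that $a_1\ge\dots\ge a_n$. Fix a large $\Delta>0$, and for a point $v$ of the metric space let
\[
\dist(v,\CS)=\min\bigl(\{\Delta\}\cup\{d(v,k)/a_k:k\in\CS\}\bigr).
\]
The procedure uses the exponent
\[
\lambda=\frac{2\beta}{3(1-\theta)}
\]
and deterministic parameters $s_1,\dots,s_n\ge0$.
\begin{quote}
Start with $\CS=\varnothing$. For $j=1,\dots,n$, add $j$ to $\CS$ with probability $1-\exp\bigl(-s_j\dist(j,\CS)^\lambda\bigr)$.
\end{quote}
Let $y_j$ be the unconditional probability that $j$ is opened. For fixed $s_1,\dots,s_{j-1}$, it increases continuously from $0$ towards $1$ as $s_j$ grows. Hence every $y\in[0,1)^n$ arises from suitable parameters. Put $h_i(\delta)=1/(1+u_{i0}\delta^\beta)$, so that $c_{ij}=h_i(d(i,j)/a_j)$.

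\begin{theorem}\label{thm:round}
For every customer $i$, the output satisfies $\E\bigl[\max_{j\in\CS}c_{ij}\bigr]\ge\psi_i(y,\theta)-h_i(\Delta)$.
\end{theorem}

The idea is as follows. A customer loses revenue when two of the facilities assigned to it open together. The second one is then close to an open facility. Because its opening probability is calibrated, this happens often only if it is usually that close to an open facility. In that case the customer also has a nearby facility in the outcomes where none of its assigned facilities opens, and this revenue pays for the loss.

\subsection{A potential function}

Since $e^\theta\ge1+\theta$, equation \eqref{theta} gives $\theta\ge3^{-\beta/2}\ge1/(1+\beta)\ge1/3$, where we used that $3^{\beta/2}\le1+\beta$ on $[0,2]$. Since $(1-t)e^t$ is decreasing for $t\ge0$ and $e^{2/3}<2$, we also have $\theta\le2/3$. It follows that
\begin{equation}\label{params}
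\lambda\ge\beta\ge1,\qquad\frac\beta\lambda\le\frac{1-\theta}\theta .
\end{equation}
Let $\Lambda(t)=-\ln(1-t)-t$. This function is convex, with $\Lambda(0)=0$ and $\Lambda'(t)=t/(1-t)$. The values of $\theta$ and $\lambda$ are dictated by the next lemma, which is proved in Appendix \ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
For $0\le\tau<\theta$, we have
$\displaystyle\biggl(1+2\Bigl(\frac{\Lambda(\tau)}{\theta-\tau}\Bigr)^{1/\lambda}\biggr)^{\beta}\le\frac{1-\tau}{\theta-\tau}$.
\end{lemma}

For $0<t\le\theta$, and for $\nu>0$ and $\mu\ge0$ with $\nu+\mu\le\theta$, define
\[
A_t=\frac{1-\theta}{\Lambda(t)+(\theta-t)\Lambda'(t)},\qquad B_t=1+A_t\Lambda'(t),\qquad
L(\nu,\mu)=\inf_{0<t\le\theta}\{A_t\Lambda(\nu)+B_t\mu\}.
\]

\begin{lemma}\label{lem:L}
The following statements hold.
\begin{itemize}
\item[\rm(i)] $(1+2Y)^\beta\le A_tY^\lambda+B_t$ for all $Y\ge0$ and $0<t\le\theta$.
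\item[\rm(ii)] $L$ is continuously differentiable, and $0\le L(\nu,\mu)\le1-\nu$.
\item[\rm(iii)] For each $(\nu,\mu)$ there is $t$ with $\nabla L(\nu,\mu)=(A_t\Lambda'(\nu),B_t)$ and $\frac\beta\lambda L(\nu,\mu)\le A_t\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\Lambda$ lies above its tangent at $t$,
\begin{equation}\label{tangent}
A_t\Lambda(\tau)+B_t(\theta-\tau)\ge1-\tau\quad\text{for }0\le\tau\le\theta,\text{ with equality if }\tau=t.
\end{equation}
For (i), choose $\tau\in[0,\theta)$ with $\Lambda(\tau)/(\theta-\tau)=Y^\lambda$. Divide \eqref{tangent} by $\theta-\tau$ and apply Lemma \ref{lem:scalar}.

On $(0,\theta]$, the function $(\theta-t)/\Lambda(t)$ has negative derivative and decreases from $\infty$ to $0$. So there is a unique $t$ at which it equals $\mu/\Lambda(\nu)$. This $t$ depends smoothly on $(\nu,\mu)$, and $t\ge\nu$ because $\mu\le\theta-\nu$. The vector $(\Lambda(\nu),\mu)$ is a positive multiple of $(\Lambda(t),\theta-t)$. By \eqref{tangent}, the infimum defining $L$ is therefore attained at $t$, and
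\[
L(\nu,\mu)=(1-t)\Lambda(\nu)/\Lambda(t).
\]
This proves (ii). The gradient formula follows because $L$ lies below the $t$-th function in the infimum and touches it at $(\nu,\mu)$; it extends to boundary points by continuity.

Finally, convexity gives $\Lambda(\nu)/\nu\le\Lambda(t)/t\le\Lambda'(t)$. The first inequality yields $L\le\nu/\Lambda'(t)$, and the second yields $A_t\ge(1-\theta)/(\theta\Lambda'(t))$. Together with \eqref{params}, this proves (iii).
\end{proof}

\subsection{Analysis of the procedure}

\begin{proof}[Proof of Theorem \ref{thm:round}]
Fix customer $i$, let $\delta_j=d(i,j)/a_j$, and let $v$ attain $\psi(y,\theta)$. We may assume $v\ne0$.

\emph{Step 1: continuous time.} Run the procedure in $n$ consecutive phases. Phase $j$ has length $s_j$. During it, facility $j$ opens at rate $D^\lambda$, where $D=\dist(j,\CS)$; note that $D=0$ once $j$ is open. This finite Markov chain has the same output distribution as the procedure. Let $R=\dist(i,\CS)$. In phase $j$ every $k\in\CS$ has $a_k\ge a_j$, so the triangle inequality gives
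\begin{equation}\label{lip}
|R-D|\le\delta_j .
\end{equation}

Mark an initial part of each phase $j$, of such a length that $j$ opens in this part with probability $v_j$. This is possible because $v_j\le y_j$. Let $\CM\subseteq\CS$ be the set of facilities opened so far at marked times. Consider the following deterministic functions of time:
\begin{align*}
\nu&=\Pr[\CM\ne\varnothing], & \mu&=\E|\CM|-\nu,\\
W&=\E\Bigl[c(\CM)-\max_{k\in\CM}c_k\Bigr], & r&=\E[R^\lambda\mid\CM=\varnothing]^{1/\lambda}.
\end{align*}
They are continuous and piecewise smooth, and $\nu+\mu\le\sum_jv_j\le\theta<1$. We will show that, whenever $\nu>0$,
\begin{equation}\label{inv}
W\le h(r)L(\nu,\mu).
\end{equation}
We have $W=0$ as long as $\nu=0$, and $L\ge0$. So it suffices to show that $h(r)L-W$ is nondecreasing once $\nu>0$. At unmarked times this is clear, since $\CM$ does not change and $R$ can only decrease. Consider a marked time in phase $j$. Denote time derivatives by dots, and take $t$ from Lemma \ref{lem:L}(iii).

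\emph{Step 2: growth of the potential.} Let $\omega=((r-\delta_j)^+)^\lambda$. By \eqref{lip} and Minkowski's inequality,
\[
\E[D^\lambda\mid\CM=\varnothing]\ge\E\bigl[((R-\delta_j)^+)^\lambda\mid\CM=\varnothing\bigr]\ge\omega .
\]
Hence $\dot\nu=(1-\nu)(\omega+\xi)$ for some $\xi\ge0$.

Next let $X=\E[R^\lambda\mathbf 1_{\CM=\varnothing}]=(1-\nu)r^\lambda$. Both $((R-\delta_j)^+)^\lambda$ and $R^\lambda$ are nondecreasing functions of $R$, so their conditional covariance is nonnegative. Therefore
\[
-\dot X=\E[D^\lambda R^\lambda\mathbf 1_{\CM=\varnothing}]\ge(1-\nu)\,\E\bigl[((R-\delta_j)^+)^\lambda R^\lambda\mid\CM=\varnothing\bigr]\ge\omega X .
\]
It follows that $\lambda\dot r/r=\dot X/X+\omega+\xi\le\xi$. Since $-\beta\le rh'(r)/h(r)\le0$, the logarithmic time derivative of $h(r)$ is at least $-\beta\xi/\lambda$. Using $\Lambda'(\nu)\dot\nu=\nu(\omega+\xi)$ and Lemma \ref{lem:L}(iii), we find that the time derivative of $h(r)L$ is at least
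\begin{equation}\label{gain}
h(r)\Bigl(A_t\nu(\omega+\xi)+B_t\dot\mu-\frac\beta\lambda\,\xi L\Bigr)\ge h(r)\bigl(A_t\nu\omega+B_t\dot\mu\bigr).
\end{equation}

\emph{Step 3: growth of the loss.} On the event $\CM\ne\varnothing$, let
\[
\bar\delta=\max\Bigl\{\delta_j,\min_{k\in\CM}\delta_k\Bigr\},\qquad Y=\frac{(r-\delta_j)^+}{2\bar\delta}.
\]
On this event, opening $j$ raises $c(\CM)-\max_{k\in\CM}c_k$ by $\min\{c_j,\max_{k\in\CM}c_k\}=h(\bar\delta)$. Thus
\[
\dot W=\E[D^\lambda h(\bar\delta)\mathbf 1_{\CM\ne\varnothing}],\qquad\dot\mu=\E[D^\lambda\mathbf 1_{\CM\ne\varnothing}].
\]
Since $r\le(1+2Y)\bar\delta$, the definition of $h$ and Lemma \ref{lem:L}(i) give
\[
h(\bar\delta)\le(1+2Y)^\beta h(r)\le(A_tY^\lambda+B_t)h(r).
\]
By \eqref{lip} we have $D\le R+\delta_j\le2\bar\delta$, and so $D^\lambda Y^\lambda\le\omega$. Hence $\dot W\le h(r)(A_t\nu\omega+B_t\dot\mu)$. Comparing with \eqref{gain} proves \eqref{inv}.

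\emph{Step 4: conclusion.} At the end of the last phase, $\E[c(\CM)]=\psi(y,\theta)$. By \eqref{inv} and Lemma \ref{lem:L}(ii), $W\le(1-\nu)h(r)$. Because $\lambda\ge\beta$, the value $h(R)$ is a convex function of $R^\lambda$, and Jensen's inequality gives $\E[h(R)\mid\CM=\varnothing]\ge h(r)$. Therefore
\[
\E[h(R)]\ge\E\Bigl[\max_{k\in\CM}c_k\Bigr]+(1-\nu)h(r)=\psi(y,\theta)-W+(1-\nu)h(r)\ge\psi(y,\theta).
\]
It remains to note that $h(R)\le\max_{j\in\CS}c_j+h(\Delta)$.
\end{proof}

\subsection{The upper bound and an approximation algorithm}

In stating running times, we count arithmetic operations, powers, and exponentials of real numbers as single steps.

\begin{theorem}\label{thm:upper}
Every gravity instance satisfies $\zLSI\le(\gamma/\theta)z^*$. Moreover, a randomized algorithm finds $\CS$ with $\E[\Pi(\CS)]\ge(\theta/\gamma-\varepsilon)z^*$ in time polynomial in the input size and $1/\varepsilon$.
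\end{theorem}

\begin{proof}
Let $F(y)=\sum_ib_i\psi_i(y,\theta)-f^\top y$. Since $\Phi_i(\CS)\ge\max_{j\in\CS}c_{ij}$, Theorem \ref{thm:round} shows that the procedure with opening probabilities $y$ satisfies
\begin{equation}\label{profit}
\E[\Pi(\CS)]\ge F(y)-\sum_{i\in[m]}b_ih_i(\Delta).
\end{equation}
Let $(w,x)$ be optimal for the lifted relaxation, and let $y=(\theta/\gamma)x$. By Theorem \ref{thm:lift},
\[
\psi_i(y,\theta)=(\theta/\gamma)\psi_i(x,\gamma)\ge(\theta/\gamma)w_i .
\]
So $F(y)\ge(\theta/\gamma)\zLSI$, and the first statement follows by letting $\Delta\to\infty$.

For the algorithm, let $\pi=\max_j\Pi(\{j\})\le z^*$. If $\pi\le0$, the empty set is optimal by subadditivity. Otherwise choose $\Delta$ with $\sum_ib_ih_i(\Delta)\le\varepsilon\pi$. Compute a maximizer $y$ of $F$ over $[0,\theta]^n$. This is an LP of size $O(mn)$, and $F(y)\ge(\theta/\gamma)z^*$.

Let $\eta=\varepsilon/n$. We choose $s_1,\dots,s_n$ in turn so that the actual opening probabilities $\hat y_j$ lie in $[y_j-\eta,y_j]$. If $y_j\le\eta$, take $s_j=0$. Otherwise sample $\dist(j,\CS)$ by simulating the first $j-1$ steps $O(\eta^{-2}\log(2n/\varepsilon))$ times. The conditional opening probability is a monotone $[0,1]$-valued function of this distance. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-\varepsilon/n$, its sample mean is within $\eta/4$ of its true mean for all $s_j$ at once. Bisection finds, in polynomially many steps, an $s_j$ whose sample mean is within $\eta/4$ of $y_j-\eta/2$.

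If all estimates are accurate, then $\psi_i(\hat y,\theta)\ge\psi_i(y,\theta)-\sum_jc_{ij}(y_j-\hat y_j)$, and so
\[
F(\hat y)\ge F(y)-\sum_{j\in[n]}(y_j-\hat y_j)\Pi(\{j\})\ge F(y)-\varepsilon\pi .
\]
Run the procedure once more, and return the better of its output and $\varnothing$. By \eqref{profit}, the expected profit is at least $(\theta/\gamma-3\varepsilon)z^*$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof.
\end{proof}

\begin{remark}\label{rmk:beta}
The gap is $O(\gamma)$ for every fixed $\beta>0$. If $\beta<1$, then $d^\beta$ is a metric and the bound for exponent $1$ applies. If $\beta>2$, take $\lambda=\beta$ and $\theta=2^{-\beta}$ instead of the values above. The analysis uses only \eqref{params} and Lemma \ref{lem:scalar}. The former is clear. The latter follows from $(\theta-\tau)/(1-\tau)\le2^{-\beta}$ and $\Lambda(\tau)/(1-\tau)\le\tau^2/(2(1-\tau)^2)\le4^{-\beta}$. Hence $\zLSI\le2^\beta\gamma z^*$.
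\end{remark}

\section{Lower bounds}\label{sect:lower}

\subsection{The partially binary rule}

We use the following theorem of \citet{Dinur2014}: for every $\varepsilon>0$, it is NP-hard to approximate set cover on $N$ elements within a factor $(1-\varepsilon)\ln N$.

\begin{theorem}\label{thm:lower}
On gravity instances with $\gamma=1$, the common integrality gap of the submodular, lifted, and hull relaxations is exactly $1/\theta$. For every $\varepsilon>0$, it is NP-hard to find $\CS$ with $\Pi(\CS)\ge(\theta+\varepsilon)z^*$.
\end{theorem}

\begin{proof}
Take a set system on $N$ elements, an integer $k\ge1$, and a small $\eta>0$. The elements are the customers and the sets are the facilities. A customer is at distance $1$ from the sets containing it and at distance $3$ from the other sets. All remaining distances are $2$, which gives a metric. Let
\[
a_j=1,\qquad u_{i0}=u_0,\qquad b_i=(1+u_0)/N,\qquad f_j=(1-\theta)/k,
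\]
where $u_0$ is so large that $(1+u_0)/(1+3^\beta u_0)\le3^{-\beta}+\eta$. A covered customer yields revenue $1/N$, and an uncovered one yields at most $(3^{-\beta}+\eta)/N$.

Suppose that $|\CS|=sk$ and that $\CS$ leaves a fraction $\varphi$ of the elements uncovered. By \eqref{theta} and the inequality $s\ge1+\theta-e^{\theta-s}$,
\begin{equation}\label{cover}
\Pi(\CS)\le1-(1-\theta)(e^\theta\varphi+s)+\eta\le\theta^2+(1-3^{-\beta})(e^{-s}-\varphi)+\eta .
\end{equation}
Also $\Pi(\CS)\le0$ if $s\ge3$, because $\theta\le2/3$.

For the gap, index the sets by $[kq]$. Let the elements be the $q$-subsets $i$ of $[kq]$, and let set $j$ cover $i$ when $j\in i$. With all $x_j=1/q$, every customer yields revenue $1/N$ in the hull relaxation, so $\zH\ge\theta$. As $q\to\infty$ with $k$ and $|\CS|$ fixed, $\varphi\to(1-1/k)^{sk}$. For large $k$ and $q$, therefore, $\varphi\ge e^{-s}-\eta$ whenever $s\le3$. By \eqref{cover}, $z^*\le\theta^2+2\eta$. Together with Theorem \ref{thm:upper}, this shows that the gap is $1/\theta$.

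For hardness, suppose that an algorithm achieves the ratio $\theta+\varepsilon$, and let $\eta=\varepsilon\theta/3$. If some $k$ sets cover all elements, then $z^*\ge\theta$, and the algorithm returns $\CS$ with $\Pi(\CS)\ge\theta^2+3\eta$. If it is given a sufficiently close rational approximation of the costs, we still have $\Pi(\CS)\ge\theta^2+2\eta$. Hence $s<3$, and \eqref{cover} gives
\[
\varphi\le e^{-s}-\eta\le e^{-s-\eta}\le e^{-(1+\eta/3)s}.
\]
Repeat this on the uncovered elements until none is left. The values of $s$ in all rounds but the last sum to at most $\ln N/(1+\eta/3)$. So the resulting cover has at most $k(3+\ln N/(1+\eta/3))$ sets. Trying every $k$ approximates set cover within a factor that is NP-hard to achieve.
\end{proof}

\subsection{Larger consideration sets}

The factor $\gamma$ in Theorem \ref{thm:upper} cannot be removed by any further study of $\conv(\X_i)$.

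\begin{proposition}\label{prop:hull}
For all $\gamma\ge1$ and $\beta>0$, the gap of the hull relaxation is at least $\gamma$, even for gravity instances on a line with all $a_j=1$.
\end{proposition}

\begin{proof}
Fix $m=n>\gamma$ and let $\eta\to0$. Place facility $j$ at $j$ and customer $i$ at $i+\eta^{1/\beta}$. Let $b_i=1$, $\gamma_i=\gamma$, and $u_{i0}=1/\eta$. Then $u_{ii}=u_{i0}$, and $u_{ij}/u_{i0}=\Theta(\eta)$ for $j\ne i$. With $f_j=\sum_ic_{ij}-\eta^{3/2}$, we have
\[
\Pi(\CS)=|\CS|\eta^{3/2}-\sum_{i\in[m]}\Bigl(\sum_{j\in\CS}c_{ij}-\Phi_i(\CS)\Bigr).
\]
By subadditivity, every term of the outer sum is nonnegative. If $\CS$ contains distinct $i$ and $k$, the $i$-th term is at least $c_{ii}+c_{ik}-\Phi_i(\{i,k\})=\Theta(\eta)$. Hence $z^*=\eta^{3/2}$ for small $\eta$.

Let $x_j=t:=\gamma/(n-1+\gamma)$ for all $j$. For customer $i$, choose the set $\{i\}$ with probability $t$, and otherwise a uniformly random $\gamma$-subset of $[n]\setminus i$. Every facility is chosen with probability $t$, and every chosen set $\CT$ satisfies $\Phi_i(\CT)=\sum_{j\in\CT}c_{ij}-O(\eta^2)$. Thus $\zH\ge nt\eta^{3/2}-O(\eta^2)$. The gap is therefore at least $nt$, which tends to $\gamma$ as $n\to\infty$.
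\end{proof}

\section{Conclusions}\label{sect:concl}

Gravity utilities give the net profit a multiplicative guarantee that is independent of the size of the instance, the metric, and the profit margin. Under the partially binary rule, the compact formulation of \citet{Chen2024} attains the best ratio possible in polynomial time, unless $\mathrm P=\mathrm{NP}$. For larger consideration sets, lifting reduces the gap from $\Theta(n)$ to $\Theta(\gamma)$.

We have determined the exact constant only for $\gamma=1$ and $1\le\beta\le2$. The instances that approach it use general metrics, and the constant for the Euclidean plane may be smaller. We also do not know whether inequalities linking several customers can give a gap independent of $\gamma$.

\appendix

\section{Proof of Proposition \ref{prop:si}}\label{app:si}

The inequalities $w_i\le\sum_jc_{ij}x_j$ give $\zSI\le\sum_j(\Pi(\{j\}))^+\le nz^*$.

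For the lower bound, take one customer with $b=1$, $u_j=n^{-j}$ for $j\in[n]$, and $u_0=1/\eta$, where $\eta\to0$. Then $g(U)=\eta U-\eta^2U^2+O(\eta^3)$. Let $f_j=c_j-\eta^3$. Since $c(\CS)-\Phi(\CS)=\Omega(\eta^2)$ whenever $|\CS|\ge2$, we have $z^*=\eta^3$ for small $\eta$.

Fix $0<t<1/2$. The point with all $x_j=t$ and $w=t\,c([n])$ has objective value $nt\eta^3$. It suffices to show that it is feasible for small $\eta$.

For \eqref{si1}, only sets with $|\CS|\le\gamma$ need to be checked \citep[Proposition 3.6]{Chen2024}, and $\CS=\varnothing$ gives equality. For $\CS\ne\varnothing$, let $\tau=\min_{j\in\CS}u_j$ if $|\CS|=\gamma$, and $\tau=0$ otherwise. The slack is
\[
\eta\Bigl((1-t)\sum_{j\in\CS}\min\{u_j,u_{\gamma+1}\}-t\sum_{j\notin\CS}\min\{u_j,\tau\}\Bigr)+O(\eta^2).
\]
The first sum is positive, and it is at least the second:
\begin{itemize}
\item If $|\CS|<\gamma$, the second sum is zero.
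\item If $|\CS|=\gamma$ and $\CS\subseteq[\gamma+1]$, the first sum is $\gamma u_{\gamma+1}$ and the second is $u_{\gamma+1}+\dots+u_n\le2u_{\gamma+1}$.
\item Otherwise $u_{\gamma+1}\ge n\tau$, and some $j\in\CS$ has $u_j\ge n\tau$. So the first sum is at least $n\tau$, and the second is at most $n\tau$.
\end{itemize}
Hence the slack is positive for small $\eta$.

The slack of \eqref{si2} is
\[
(1-t)\Bigl[\Phi(\CS)-\sum_{j\in\CS}\rho_j(\CS\setminus j)\Bigr]-t\bigl[c(\CS)-\Phi(\CS)\bigr].
\]
It is zero if $|\CS|\le1$. If $2\le|\CS|\le\gamma$, both brackets equal $\eta^2\bigl(u(\CS)^2-\sum_{j\in\CS}u_j^2\bigr)+O(\eta^3)$. If $|\CS|>\gamma$, let $\tau$ be the $(\gamma+1)$-th largest utility in $\CS$. Up to $O(\eta^2)$, the first bracket is $\gamma\tau\eta$ and the second is at most $2\tau\eta$. In both cases the slack is positive for small $\eta$.\qed

\section{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

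Let $q=(1-\tau)/(\theta-\tau)$, which ranges over $[1/\theta,\infty)$. Put $s=q^{1/\beta}$ and $Y=(s-1)/2$. We must show that $\Lambda(\tau)\le(\theta-\tau)Y^\lambda$. We have $\theta-\tau=(1-\theta)/(q-1)$ and, by \eqref{theta},
\[
\Lambda(\tau)=\theta-\tau+\ln\frac{1-1/q}{1-3^{-\beta}}.
\]
So the claim is that
\[
G(q):=(q-1)\bigl[(\theta-\tau)Y^\lambda-\Lambda(\tau)\bigr]=(1-\theta)(Y^\lambda-1)-(q-1)\ln\frac{1-1/q}{1-3^{-\beta}}
\]
is nonnegative. Using $(1-\theta)\lambda=2\beta/3$, we compute
\begin{align}
G'(q)&=\frac13Y^{\lambda-1}s^{1-\beta}-\ln\frac{1-1/q}{1-3^{-\beta}}-\frac1q,\notag\\
q^2(q-1)G''(q)&=\frac{s\,Y^{\lambda-1}}{3\beta}\bigl[(\lambda-\beta)s+\beta-1\bigr]\frac{s^\beta-1}{s-1}-1.\label{second}
\end{align}
The point $q=3^\beta$ lies in the range, since $\theta\ge3^{-\beta/2}$. There $s=3$ and $Y=1$, so $G(3^\beta)=G'(3^\beta)=0$.

Because $\lambda\ge\beta\ge1$, the right-hand side of \eqref{second} is nondecreasing in $s>1$. At $s=3$ it equals
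\[
(3\lambda-2\beta-1)\frac{3^\beta-1}{2\beta}-1 .
\]
This is nonnegative. Indeed, $3^\beta-1\ge2\beta$, and $\theta\ge1/(1+\beta)$ gives $3\lambda-2\beta=2\beta\theta/(1-\theta)\ge2$.

Hence there is $q_0\in[1/\theta,3^\beta]$ such that $G$ is concave on $[1/\theta,q_0]$ and convex on $[q_0,\infty)$. On the second interval $G\ge0$, since its tangent at $3^\beta$ is the zero function. In particular $G(q_0)\ge0$. Also $G(1/\theta)\ge0$, because $q=1/\theta$ corresponds to $\tau=0$ and $\Lambda(0)=0$. By concavity, $G\ge0$ on the first interval as well.\qed

\end{document}
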